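# The Price of Never Going Uphill: Greedy GO-POLARS, Annealing and the Specific Heat

Claude

*Autonomous unpublished manuscript*

## Abstract

GO-POLARS is a gradient-oriented random search that accepts only improving moves. Gao asked whether such a search can find a global optimum with high probability, and added uphill moves to obtain a guarantee. We determine what uphill moves are worth on smooth, high-dimensional problems where annealing mixes.

We consider costs on $\mathbb R^d$ with bounded Hessian. Along the cooling range, their Gibbs distributions are assumed to be confined and to satisfy a weak Poincaré inequality with constant $\Lambda\ge d^{C}$ and a small error term. Annealing then follows these distributions in time polynomial in $\Lambda$. Let $\kappa$ bound the specific heat, with $C\le\kappa\le cd/\log\Lambda$. We prove that, from the same Gibbs start, the worst-case number of evaluations that local descent needs to reach annealing's final mean cost is
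$$\Lambda^{\Theta(\kappa)}.$$
The upper bound is attained by a version of greedy GO-POLARS that chooses its polar angle by a line search. The lower bound holds for every local descent method, whatever its memory and computing power. In this setting, uphill moves can be given up at polynomial cost exactly when the specific heat is bounded.

# Chapter 1. Introduction

Iterative minimization methods can be sorted by whether they ever accept a worse solution. Steepest Descent and greedy random search do not. Simulated Annealing does, and this is the usual explanation of its ability to leave local minima.

Gradient Oriented Polar Random Search (GO-POLARS) [1] draws a direction in polar coordinates around the gradient and moves only if the cost falls. Gao [2] identified it as annealing at temperature zero, and asked whether so greedy a search can reach a global optimum with high probability. That thesis goes on to study the algorithm with a Metropolis rule added. It leaves open whether the addition is needed.

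## 1.1 In pursuit of the optimum without climbing

In one dimension, a descent with short steps cannot leave a well. In high dimension it can travel along a level set, raising the cost in a few directions and lowering it in the others. We show that the reach of this mechanism is governed by the *specific heat*: the variance of the cost under the Gibbs distribution at temperature $T$, divided by $T^2d$.

Suppose that the cost has bounded Hessian and satisfies the three conditions of Definition 2.1. These are confinement, specific heat at most $\kappa$, and a weak Poincaré inequality with relaxation time $\Lambda$. We take its error term to be a sufficiently high power of $1/\Lambda$. Suppose also that $\kappa\log\Lambda\le cd$, and that $\Lambda$ exceeds a fixed power of $d$ and of the ratio of the extreme temperatures. All searches start from the Gibbs distribution at the highest temperature.

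1. **Theorem 3.7.** A version of greedy GO-POLARS reaches the mean cost at the lowest temperature in $\Lambda^{O(\kappa)}$ evaluations, with high probability. It has no memory and no cooling schedule, and every move lowers the cost.

2. **Theorem 4.2.** When $\kappa$ exceeds a constant, there are such costs on which *every* algorithm that reaches this level needs $\Lambda^{\Omega(\kappa)}$ evaluations, unless it at some point evaluates a solution much worse than an earlier one.

Annealing takes time $\Lambda^{O(1)}$ on all these costs, with an exponent independent of $\kappa$. So forbidding uphill moves multiplies the worst-case exponent by the specific heat, up to a constant factor. At one extreme, descent is polynomial whenever annealing is. At the other, annealing is polynomial in $d$ and every local descent needs $e^{\Omega(d)}$ evaluations.

## 1.2 Contents of this paper

Chapter 2 reviews earlier work and states our conditions. Chapter 3 defines the search and proves the upper bound. Its main ingredient transfers a Poincaré inequality from a Gibbs distribution to thin level sets of a non-convex cost. Chapter 4 treats a test function from [2] and proves the lower bound. Chapter 5 records limitations.

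# Chapter 2. Survey of Literature

## 2.1 Survey of Methods

### 2.1.1 Greedy search

General convergence results for greedy random search concern critical points [3]. On bit strings, accepting worse solutions is known to help in crossing valleys [4]. Doerr and Lengler [5] prove exponential lower bounds for elitist algorithms with restricted memory. Our lower bound concerns smooth costs, allows unlimited memory, and is matched by an upper bound for the whole class.

The idea that the smallest improvement can be better than the largest comes from the reluctant dynamics of spin glasses [6]. Our search is reluctant in this sense.

### 2.1.2 Level-set methods

Pure adaptive search [7] and nested sampling [8] draw points from successively lower sublevel sets. Motion at constant potential energy is used in molecular simulation [9]. The efficiency of such methods depends on how well the sets are connected. Recent guarantees for sampling non-convex sets take a Poincaré inequality for the set as an assumption [10].

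The closest result to our Theorem 3.6 is due to Kolesnikov and Milman [11]. They transfer a Poincaré inequality from a log-concave distribution to suitable sublevel sets, with a logarithmic loss. Their proof uses convexity. Our level sets can be disconnected, and we use the gradient flow in place of their radial scaling.

## 2.2 Convergence of Simulated Annealing

Hajek's theorem [12], on which [2] builds, concerns a fixed landscape as time tends to infinity. In high dimension, a standard route to finite-time guarantees is a weak Poincaré inequality [13] at each temperature. Huang, Mohanty, Rajaraman and Wu [14] develop this approach. The specific heat has served as a warning to cool slowly since [15].

Throughout, $d\ge3$, $f\in C^2(\mathbb R^d)$, $\|\nabla^2f\|_{\rm op}\le L$, and $Z_\beta=\int e^{-\beta f}<\infty$ for all $\beta>0$. Write $\pi_\beta=e^{-\beta f}/Z_\beta$ and $\bar f_\beta=\mathbb E_\beta f$.

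**Definition 2.1.** Let $0<\beta_0\le\beta_1$, let $K,\kappa,\Lambda\ge1$, and let $0<\zeta\le1/2$.

- **(CO)** *Confinement.* For each $\beta\in[\beta_0,\beta_1]$ there is a point $o$ with
$$\pi_\beta(\beta L|x-o|^2>Kd)\le e^{-d/K}.$$
- **(SH)** *Specific heat.* For each $\beta\in[\beta_0/2,2\beta_1]$, we have $\beta^2\operatorname{Var}_\beta f\le\kappa d$.
- **(WP)** *Weak Poincaré inequality.* For each $\beta\in[\beta_0,\beta_1]$ and each locally Lipschitz $h:\mathbb R^d\to[0,1]$,
$$\operatorname{Var}_\beta h\le\frac{\Lambda}{\beta L}\,\mathbb E_\beta|\nabla h|^2+\zeta .$$

Confinement follows from quadratic growth.

**Lemma 2.2.** *Suppose $f(x)-f(x^*)\ge\lambda|x-x^*|^2/2$ for all $x$. Then (CO) holds for all $\beta>0$, and $\bar f_\beta-f(x^*)\le Cd/\beta$. Here $K$ and $C$ depend only on $L/\lambda$.*

*Proof.* We also have $f(x)-f(x^*)\le L|x-x^*|^2/2$. Comparison with Gaussian integrals gives
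$$\mathbb E_\beta\, e^{\beta(f-f(x^*))/2}\le(2L/\lambda)^{d/2}.\tag{2.1}$$
Apply the inequalities of Markov and Jensen. □

The next statement is the usual warm-start argument [13, 14]. We include it as the benchmark.

**Proposition 2.3.** *Assume (SH) and (WP). Start*
$$dX=-L^{-1}\nabla f(X)\,dt+\sqrt{2/(\beta L)}\,dW$$
*from $\pi_{\beta_0}$. There is a schedule with $m=O(\sqrt{\kappa d}\,\log(2\beta_1/\beta_0))$ stages, each of duration $\Lambda\log(1/\zeta)$, that ends within total variation $O(m\zeta^{1/4})$ of $\pi_{\beta_1}$.*

*Proof.* Let successive values satisfy $\beta\le\beta'\le\beta(1+1/(2\sqrt{\kappa d}))$. Since $(\log Z_\beta)''=\operatorname{Var}_\beta f$, the density $d\pi_\beta/d\pi_{\beta'}$ has second moment $Z_{2\beta-\beta'}Z_{\beta'}/Z_\beta^2\le e$. Truncating it at $H=\zeta^{-1/4}$ removes mass at most $e/H$.

Under the diffusion, the variance $V$ of the truncated density satisfies $V'\le-2(V-\zeta H^2)/\Lambda$. So it ends below $2\zeta H^2$. Each stage therefore adds an error $O(\zeta^{1/4})$. □

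For dissipative costs, which include those of Chapter 4, the Euler scheme simulates this diffusion at polynomial cost; see [16].

# Chapter 3. GO-POLARS without Cooling and Convergence Properties

We first define the search. We then show that the level sets it visits have no narrow bottleneck between large parts, and deduce that it is unlikely to be trapped. In this chapter, $C$ and $c$ denote positive constants depending only on $K$.

## 3.1 Set-up of the Search

The parameters are a step length $\gamma$ and a decrement $\delta\le L\gamma^2/16$. A *shell* is a set $\{E<f\le E+\delta\}$. We partition space into the shells with $E\in\delta\mathbb Z$.

Let $\mathcal N^-(x)$ be the set of points $y$ with $\gamma/2\le|y-x|\le\gamma$ that lie in the shell just below that of $x$. Define $\mathcal N^+(x)$ likewise with the shell just above. Write $v^\pm(x)$ for their volumes.

The search repeats the following steps.

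1. At the current point $x$, stop if $|\nabla f(x)|<100L\gamma\sqrt d$.
2. Generate $y$ uniformly in $\mathcal N^-(x)$.
3. Move to $y$. The greedy test $f(y)<f(x)$ always holds.

Step 2 is carried out in polar coordinates around the gradient. Put
$$v_0=|\mathbb S^{d-2}|\int_{\gamma/2}^\gamma\rho^{d-2}\,d\rho .$$
The volume of the whole annulus shows that $v^\pm\le2\gamma v_0$ everywhere.

**Lemma 3.1.** *Suppose $g=|\nabla f(x)|\ge100L\gamma\sqrt d$.*

*(a) Both $v^\pm(x)$ lie between $0.9\,\delta v_0/g$ and $1.1\,\delta v_0/g$, and $|\log(v^+(x)/v^-(x))|\le C\delta Ld/g^2$.*

*(b) Let $x'$ lie in the same shell, satisfy the same gradient bound, and have $|x-x'|\le\gamma/(12d)$. Then the uniform laws on $\mathcal N^+(x)$ and $\mathcal N^+(x')$ are within total variation $1/4$.*

*(c) Step 2 can be performed exactly with one gradient and an expected $O(\log(L\gamma^2/\delta))$ function values.*

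*Proof.* Divide $f$ by $L$, so that $L=1$. Write
$$y=x+\rho\big(w\,\nabla f(x)/g+\sqrt{1-w^2}\,u\big),$$
where $u$ is a unit vector orthogonal to $\nabla f(x)$. The volume element is $\rho^{d-1}(1-w^2)^{(d-3)/2}\,d\rho\,dw\,du$.

Fix $(\rho,u)$ and let $F(w)=f(y)-f(x)$. Then $|F-\rho gw|\le\rho^2/2$ for all $w$. For $|w|\le1/2$, orthogonality also gives $|F'-\rho g|\le2\rho^2$ and $|F''|\le6\rho^2$. Since $2\delta\le\rho^2/2$, each value $t\in[-2\delta,2\delta]$ is taken by $F$ exactly once, at a point with $|w|\le\rho/g\le1/(100\sqrt d)$.

In the coordinates $(\rho,u,t)$, the volume density is $\rho^{d-1}(1-w^2)^{(d-3)/2}/F'(w)$. This is within 3% of $\rho^{d-2}/g$, and its logarithmic derivative in $t$ is $O(d/g^2)$. Each of $\mathcal N^\pm(x)$ corresponds to a $t$-interval of length $\delta$ in $[-2\delta,2\delta]$. This proves (a).

For (b), put $r=\gamma/(12d)$. Radii within $r$ of $\gamma/2$ or $\gamma$ carry at most a fraction $3rd/\gamma=1/4$ of $\mathcal N^+(x)$. All its other points belong to $\mathcal N^+(x')$. The same holds with $x$ and $x'$ exchanged.

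For (c), draw $u$ uniformly and $\rho$ with density proportional to $\rho^{d-2}$. By bisection, find an interval of length $2\delta/(\rho g)$ containing all $w$ for which $y\in\mathcal N^-(x)$. Draw $w$ uniformly from it. If $y\in\mathcal N^-(x)$, keep $y$ with probability $(1-w^2)^{(d-3)/2}$. Repeat until a point is kept. That point is uniform, and each trial succeeds with probability at least $0.4$. □

## 3.2 Gibbs Distributions along the Gradient Flow

In this section and the next, assume Definition 2.1 and fix $\beta\in[\beta_0,\beta_1]$. Replace $f(x)$ by $\beta f(o+x/\sqrt{\beta L})$. In these *thermal units*, $\beta=L=1$ and $o=0$. The parameters $\gamma,\delta$ become $\gamma\sqrt{\beta L}$ and $\beta\delta$. We drop the subscript $\beta$, and assume $\delta\le1$ and $d\ge C$.

Put $a=1/(4\sqrt K)$. Call a point *regular* if it belongs to
$$\mathcal R=\{a\sqrt d\le|\nabla f|\le2\sqrt d\}.$$
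Let $\psi=|\nabla f|^2-\operatorname{tr}\nabla^2f$.

**Lemma 3.2.**

*(a) $\pi(|f-\bar f|>R\sqrt d)\le2e^{-R^2/(8\kappa)}$ for $0\le R\le\sqrt d$.*

*(b) $\pi(\mathcal R^c)\le3e^{-d/(8K)}$ and $\mathbb E|\nabla f|^4\le Cd^2$.*

*(c) $\mathbb Ee^{t\psi}\le e^{4t^2d}$ for $|t|\le1/4$.*

*Proof.* Integrating (SH) twice gives $\log\mathbb Ee^{t(f-\bar f)}\le2\kappa dt^2$ for $|t|\le1/2$. This implies (a).

For $|t|\le1/2$, the map $x\mapsto x-t\nabla f(x)$ is a diffeomorphism. Change variables by this map in $\int e^{-f}$. Taylor's formula and the bound $\log(1+z)\ge z-z^2$, valid for $|z|\le1/2$, give
$$\mathbb E\exp\big(t\psi-\tfrac12t^2|\nabla f|^2\big)\le e^{t^2d}.\tag{3.1}$$
At $t=1/2$ this yields $\mathbb Ee^{3|\nabla f|^2/8}\le e^{3d/4}$. The fourth moment bound follows, as does $\pi(|\nabla f|>2\sqrt d)\le e^{-3d/4}$.

Jensen's inequality now gives $\mathbb Ee^{2t^2|\nabla f|^2}\le e^{4t^2d}$ for $|t|\le1/4$. Combine this with (3.1) at $2t$, by Cauchy–Schwarz, to obtain (c).

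Finally, dilation with $t=1/(2K)$ gives
$$\mathbb E\,e^{f(x)-f((1+t)x)}=(1+t)^{-d}\le e^{-3td/4}.$$
On the set $\{|x|^2\le Kd,\ |\nabla f|<a\sqrt d\}$, the exponent on the left is at least $-td/2$. So this set has probability at most $e^{-d/(8K)}$. Condition (CO) completes (b). □

Let $\Phi_t$ be the flow of $-\nabla f$. It is $e^{|t|}$-Lipschitz and changes $|\nabla f|$ by a factor at most $e^{|t|}$. Put $J_t(x)=\int_0^t\psi(\Phi_sx)\,ds$. Change of variables gives, for $h\ge0$,
$$\mathbb E\big[h(\Phi_tx)\,e^{J_t(x)}\big]=\mathbb Eh.\tag{3.2}$$
Controlling such a density through exponential moments of the divergence is an idea of Cruzeiro [17]. We need the following maximal form.

**Lemma 3.3.** *For $0<\tau\le1/8$,*
$$\pi\Big(\max_{|t|\le\tau}|J_t|\ge17\tau^2d\Big)\le6e^{-\tau^2d}.$$

*Proof.* Put $\Xi=17\tau^2d$. Let $\sigma$ be the first positive time at which $|J_t|=\Xi$, and let
$$Y=\frac1\tau\int_0^\tau\exp\big(2\tau|\psi(\Phi_sx)|\,\mathbf 1_{s\le\sigma}\big)\,ds.$$
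If $\sigma\le\tau$, Jensen's inequality gives $Y\ge e^{2\Xi}$. Since $\mathbf 1_{s\le\sigma}\le e^{\Xi+J_s}$, (3.2) and Lemma 3.2(c) give $\mathbb EY\le1+2e^{\Xi+16\tau^2d}$. Hence $\pi(\sigma\le\tau)\le3e^{-\tau^2d}$. Negative times are treated in the same way. □

We next compare subsets of a shell with the trajectories that pass through them.

**Lemma 3.4.** *Let $S$ be a shell.*

*(a) If $A\subset S\cap\mathcal R$, then $\pi\big(\bigcup_{0\le t\le1/(3d)}\Phi_tA\big)\ge c\,\pi(A)/\delta$. In particular, $\pi(S\cap\mathcal R)\le C\delta$.*

*(b) Let $\tau\le1/8$, $U\subset S$ and $G\subset\mathcal R$. Suppose that during $[-\tau,\tau]$ the trajectory of each $x\in G$ crosses all of $S$, meets $S$ only in $U$, and has $|J_t(x)|\le\Xi$. Then*
$$\pi(U)\ge\frac{\delta e^{-\Xi}}{12d\tau}\,\pi(G).$$

*Proof.* (a) For $x\in A$ and $0\le t\le1/(3d)$ we have $|J_t(x)|\le3$. So $\pi(\Phi_tA)\ge e^{-3}\pi(A)$.

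For any $y$, the function $t\mapsto f(\Phi_{-t}y)$ is nondecreasing. Its derivative is at least $a^2d$ whenever $\Phi_{-t}y\in A$. Thus $y\in\Phi_tA$ for a set of times of measure at most $\delta/(a^2d)$. Integrate over $t$.

(b) Along these trajectories $|\nabla f|^2\le6d$, so each spends time at least $\delta/(6d)$ in $U$. Integrate (3.2), with $h=\mathbf 1_U$, over $[-\tau,\tau]$. □

To verify the crossing hypothesis we will use that
$$|f(\Phi_tx)-f(x)|\ge\tfrac34a^2d\,|t|\qquad(x\in\mathcal R,\ |t|\le1/8).\tag{3.3}$$

## 3.3 Shells and their Properties

**Proposition 3.5.** *Suppose $\pi(f\le E+2)\ge p$, $\pi(f\ge E-2)\ge p$ and $\zeta\le p/8$. Then $S=\{E<f\le E+\delta\}$ satisfies*
$$\pi(S)\ge c\delta\,\big(p/(\Lambda d)\big)^2-3e^{-d/(8K)}.$$

*Proof.* Let $G=\{|f-E|\le3\}$. We claim that $\pi(G)\ge c(p/(\Lambda d))^2$. We may assume $\pi(G)<p/2$, so that each side of $G$ has probability at least $p/2$. Apply (WP) to $(f-E+3)/6$, clipped to $[0,1]$. This gives $\Lambda\,\mathbb E[|\nabla f|^2\mathbf 1_G]\ge p/8$. Cauchy–Schwarz and Lemma 3.2(b) prove the claim.

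Now apply Lemma 3.4(b) to $G\cap\mathcal R$, with $U=S$ and $\tau=6/(a^2d)$. The trajectories cross $S$ by (3.3). Along them $|\psi|\le7d$, so we may take $\Xi=C$. □

**Theorem 3.6 (Connectivity of shells).** *Let $0<m,r\le1$ and $Q=\Lambda d/(mr)$. Suppose $\delta\le ar/4$, $\zeta\le cm$ and $\kappa\log Q\le cd$. Let $S$ be a shell, and let $A,B\subset S\cap\mathcal R$ be Borel sets at distance at least $r$, each of probability at least $m\delta$. Then*
$$\pi\big(S\setminus(A\cup B)\big)\ge\delta\,Q^{-C\kappa}.$$

*Proof.* We spread $A$ and $B$ along the flow, apply (WP), and carry the region between them back to $S$.

Put $R^2=C_1\kappa\log Q$, with $C_1$ large, and $\tau=4R/(a^2\sqrt d)$. By hypothesis we may assume $\tau\le1/8$. Let $\tilde A=\bigcup_{|t|\le\tau}\Phi_tA$, and define $\tilde B$ likewise. These sets are analytic, hence measurable. By Lemma 3.4(a), each has probability at least $c_1m$.

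*The spread sets remain separated.* Let $x=\Phi_tp$ and $y=\Phi_uq$, with $p\in A$, $q\in B$ and $|t|,|u|\le\tau$. Put $q'=\Phi_{-t}y$ and $w=|q'-p|$, so that $w\le e^{1/8}|x-y|$.

If $w\le1$, then $|f(q')-f(q)|\le\delta+3w\sqrt d$. On the trajectory from $q$ to $q'$ we have $|\nabla f|\ge a\sqrt d/2$. This trajectory therefore has length at most $(2\delta+6w)/a$. Hence
$$r\le|p-q|\le r/2+7w/a .$$
So $w\ge ar/14$, which also holds if $w>1$. It follows that $\operatorname{dist}(\tilde A,\tilde B)\ge r':=ar/16$.

*There is mass between them.* Apply (WP) to $h=\min(1,\operatorname{dist}(\cdot,\tilde A)/r')$. Its variance is at least $c_1m/2$, and its gradient vanishes almost everywhere on $\tilde A\cup\tilde B$. Thus the complement $W$ of this union satisfies
$$\pi(W)\ge cmr^2/\Lambda\ge cQ^{-2}.$$

*Much of this mass flows through the shell.* Let $G$ be the set of regular points with $|f-\bar f|\le R\sqrt d$ and $\max_{|t|\le\tau}|J_t|\le17\tau^2d$. Lemmas 3.2 and 3.3 give
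$$\pi(G^c)\le11e^{-R^2/(8\kappa)}\le\tfrac12\min\{\pi(W),c_1m\}$$
when $C_1$ is large.

Let $E$ be the lower level of $S$. On the set in Lemma 3.4(a) we have $|f-E|\le4$, and this set meets $G$. So $|E-\bar f|\le R\sqrt d+4$. By (3.3), a trajectory from $G$ changes the cost by at least $3R\sqrt d$ in each time direction. It therefore crosses $S$. If it starts in $W$, it avoids $A\cup B$ during $[-\tau,\tau]$.

Apply Lemma 3.4(b) to $G\cap W$, with $\Xi=17\tau^2d\le C\kappa\log Q$. □

## 3.4 Convergence Result for the Greedy Search

We return to the original units.

**Theorem 3.7.** *There are $C_*,c_*>0$, depending only on $K$, with the following property. Assume (CO), (SH) and (WP). Let $0<\varepsilon\le1/2$ and $0<\gamma\sqrt{\beta_1L}\le c_*$, and put*
$$M=\frac{d\Lambda}{\varepsilon}\cdot\frac{\beta_1}{\beta_0}\cdot\frac1{\gamma\sqrt{\beta_1L}} .$$
*Suppose that*
$$\zeta\le M^{-C_*},\qquad e^{-c_*d}\le\beta_1\delta\le M^{-C_*\kappa}.$$
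*Then, with probability at least $1-\varepsilon$, the search started from $\pi_{\beta_0}$ reaches $\{f\le\bar f_{\beta_1}\}$ within $3\kappa d/(\beta_0\delta)$ moves. For the largest permitted $\delta$, this is $M^{O(\kappa)}$ moves.*

*Proof.* The constants $C,c$ below do not depend on $C_*,c_*$, which we take sufficiently large and small respectively.

The hypotheses imply $M^{C_*\kappa}\le e^{c_*d}$. Thus $d$ is large and $\kappa\le d$. In the thermal units of any $\beta\in[\beta_0,\beta_1]$,
$$1/M\le\gamma\le c_*,\qquad e^{-2c_*d}\le\delta\le M^{-C_*\kappa}.$$
In particular, Lemma 3.1 applies at regular points, and the search does not stop there. Put $\omega=e^{-d/(10K)}$. In thermal units, $\omega\le\delta^{10}$ and $e^{-d/(8K)}\le\omega\delta^{10}$.

**Step 1: a temperature for each shell.** With probability at least $1-\varepsilon/4$, the lower level $E_0$ of the starting shell satisfies $\pi_{\beta_0}(f\ge E_0)\ge\varepsilon/4$. Condition on such a shell, and call it $S_0$. We may assume it is not already contained in the target. Let $S_1,\dots,S_N$ be the shells below it, down to the first one contained in $\{f\le\bar f_{\beta_1}\}$.

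By (SH),
$$\bar f_{\beta_0}-\bar f_{\beta_1}=\int_{\beta_0}^{\beta_1}\operatorname{Var}_\beta f\,d\beta\le\kappa d/\beta_0 .$$
Lemma 3.2(a) gives $E_0\le\bar f_{\beta_0}+\kappa d/\beta_0$. Hence $N\le3\kappa d/(\beta_0\delta)$.

For each $S_j$, choose $\beta\in[\beta_0,\beta_1]$ with $\bar f_\beta$ closest to its lower level. We analyse $S_j$ in the units of this $\beta$, and write $G_j$ for its regular points.

By Cantelli's inequality, each of $\{f\le\bar f+1\}$ and $\{f\ge\bar f-1\}$ has probability at least $1/(1+\kappa d)$. Together with the choice of $S_0$, this shows that Proposition 3.5 applies with $p=M^{-3}$. Using also Lemma 3.4(a), we get
$$M^{-9}\delta\le\pi(S_j)\le C\delta.\tag{3.4}$$

**Step 2: reference distributions.** Let $\mu_j$ be uniform on $S_j$. It is within a factor $e$ of $\pi(\cdot\mid S_j)$. Let $\nu_j$ and $\nu_j'$ be the probability measures proportional to $v^-\mu_j$ and $v^+\mu_j$.

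Let $(X,Y)$ be uniform on the pairs in $S_j\times S_{j+1}$ at distance between $\gamma/2$ and $\gamma$. Then $X\sim\nu_j$ and $Y\sim\nu'_{j+1}$. Given $X\in G_j$, the point $Y$ is one move of the search. Given $Y$, the point $X$ is uniform on $\mathcal N^+(Y)$.

By (3.4), $\mu_j(G_j^c)\le\omega\delta^8$. On $G_j$, both $v^\pm$ are comparable to $\delta v_0/\sqrt d$, and their ratio is $e^{O(\delta)}$. Elsewhere they are at most $v_0$. So on $G_j$ both $\nu_j$ and $\nu_j'$ are within a constant factor of $\mu_j$, and
$$\nu_j(G_j^c),\ \nu'_j(G_j^c)\le\omega,\qquad \frac{d\nu_j'}{d\nu_j}\le e^\theta\ \text{ on }G_j.\tag{3.5}$$
Here we may take the same $\theta$ for every shell, namely $\theta=C\beta_1\delta$ in the original units.

**Step 3: a move reduces variance.** Put $s=M^{-10}$. We claim that there is $\eta=M^{-C\kappa}\le s$ such that, for $h:S_j\to[0,1]$,
$$\operatorname{Var}_{\nu_j}h\ge s\quad\Longrightarrow\quad\mathbb E\operatorname{Var}(h(X)\mid Y)\ge\eta.\tag{3.6}$$
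We use the conductance argument of Lovász and Simonovits [18].

Take $D\subset S_j$ with $s/2\le\nu_j(D)\le1-s/2$. Put $p(y)=\mathbb P(X\in D\mid Y=y)$ and $\phi=\mathbb E[p(Y)(1-p(Y))]$. Let $A$ and $B$ be the subsets of $G_{j+1}$ where $p\ge3/4$ and $p\le1/4$. By Lemma 3.1(b), they are at distance at least $\gamma/(12d)$.

Suppose $\phi\le s/32$. Where $p<3/4$ we have $p\le4p(1-p)$. Hence
$$\nu'_{j+1}(A)\ge s/2-4\phi-\omega\ge s/4,$$
and likewise for $B$. By (3.4) and Step 2, Theorem 3.6 applies with $m=M^{-20}$. It gives $\pi(S_{j+1}\setminus(A\cup B))\ge\delta M^{-C\kappa}$.

Irregular points account for less than half of this bound. The upper bound in (3.4) then gives $\nu'_{j+1}(G_{j+1}\setminus(A\cup B))\ge M^{-C\kappa}$. On this set $p(1-p)\ge3/16$. So in all cases $\phi\ge\phi_0:=M^{-C\kappa}$.

Now let $\operatorname{Var}_{\nu_j}h\ge s$. Then
$$s\le\mathbb E|h(X)-\operatorname{median}h|=\int_0^1\min\{\nu_j(h>t),\nu_j(h\le t)\}\,dt .$$
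Thus $D=\{h>t\}$ is admissible for a set of $t$ of measure at least $s/2$. If $X'$ is an independent copy of $X$ given $Y$, it follows that $\mathbb E|h(X)-h(X')|\ge s\phi_0$. Cauchy–Schwarz proves (3.6).

**Step 4: following the search.** Kill the search when it first lands outside the sets $G_j$. Suppose a sub-probability on $G_j$ has density $h\le H$ with respect to $\nu_j$. After one move, its density with respect to $\nu_{j+1}$ is
$$h^+(y)=\mathbf 1_{G_{j+1}}(y)\,\frac{d\nu'_{j+1}}{d\nu_{j+1}}(y)\,\mathbb E[h(X)\mid Y=y].$$
By (3.5), $\sup h^+\le e^\theta\sup h$, the mass lost is at most $H\omega$, and
$$\int(h^+)^2d\nu_{j+1}\le e^\theta\Big(\int h^2d\nu_j-\mathbb E\operatorname{Var}(h(X)\mid Y)\Big).$$
Choose $C_*$ so large that $\theta\le\eta^2$. If $\int h^2d\nu_j\ge1+sH^2$, then (3.6) applies to $h/H$, and the second moment is multiplied by at most $e^{-\eta/2}$. Otherwise the new second moment is at most $e^\theta(1+sH^2)$.

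Divide the moves into blocks of length $\ell=\lfloor1/\theta\rfloor$. There are at most $2N\theta+1\le M^3$ blocks. Suppose a block starts with mass at least $1-3\omega$ and density at most a constant $H_0\ge1$. Throughout the block, the density is at most $H=eH_0$ and the mass is at least $1-(\ell+3)H\omega$. At the end of a full block, the second moment is at most
$$\max\{H^2e^{-\eta\ell/2},\ e^\theta(1+sH^2)\}\le1+2sH^2 .$$
Hence $\int(h-1)^2d\nu_j\le3sH^2$ on the block's final shell $S_j$. The law there is within $L^1$ distance $2H\sqrt s$ of $\mathbf 1_{G_j}\nu_j$.

Both $\mathbf 1_{G_j}\nu_j$ and the initial law restricted to $G_0$ are admissible starts for a block. The killed kernels contract $L^1$ distance, so the errors of successive blocks add. The probability of being killed before reaching $S_N$ is therefore at most $3HM^3\sqrt s\le\varepsilon/2$. Adding the $\varepsilon/4$ of Step 1 completes the proof. □

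The specific heat entered the exponent at one place. In Theorem 3.6, a connection between two parts of a shell may lie $\sqrt{\kappa d\log Q}$ away in cost. Carrying it to the shell can narrow it by a factor $Q^{C\kappa}$. The next chapter shows that no local descent avoids this loss.

# Chapter 4. Test Functions

## 4.1 A Function on which Climbing is Unnecessary

Let $V(u)=\frac12(u^4-16u^2+5u)$ on $[-5,5]$, continued outside by its second-order Taylor polynomials at the endpoints. For an orthogonal matrix $O$, put $f(x)=\sum_iV((Ox)_i)$. This is the Styblinski–Tang function of [2] in an arbitrary basis. It has $2^d$ local minima.

**Corollary 4.1.** *For large $d$ and suitable $\gamma,\delta$ independent of $O$, the search started from $\pi_1$ reaches cost $\min f+O(d/\log d)$ in $d^{O(1)}$ moves, with probability at least $1-1/d$.*

*Proof.* The function $V$ grows quadratically from its unique, nondegenerate global minimum. Lemma 2.2 gives (CO). Inequality (2.1) in dimension one, together with independence, gives (SH) with $\kappa=O(1)$.

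Replacing $V$ on $[-5,5]$ by the quadratic with the same endpoint values and slopes gives a uniformly convex function at bounded distance from $V$. Bounded perturbation and tensorization of Poincaré inequalities [19] give (WP) with $\Lambda=Ce^{C\beta_1}$ and any $\zeta$. Apply Theorem 3.7 with $\beta_0=1$ and $\beta_1=\log d$. □

From the same start, Steepest Descent with step at most $1/L$ keeps each coordinate of $Ox$ in its initial well. With high probability, its final excess cost is of order $d$.

## 4.2 Functions on which Climbing is Necessary

An *algorithm* now means any randomized rule for choosing query points $x_1,x_2,\dots$ from the earlier answers. A query returns the value, gradient and Hessian. The algorithm *climbs by $h$* if $f(x_j)\ge f(x_i)+h$ for some $i<j$.

**Theorem 4.2.** *There are absolute constants $K_0,L_0,C_0$, and for each $q\ge1$ constants $c_q,\kappa_q>0$, with the following property. Let $d$ be even, and suppose*
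$$\kappa\ge\kappa_q,\qquad\Lambda\ge d^{C_0},\qquad\kappa\log\Lambda\le c_qd .$$
*Then there is a random cost $f$ on $\mathbb R^d$ such that:*

*(a) Every realization satisfies Definition 2.1 with these $\kappa,\Lambda$, and with $K=K_0$, $L=L_0$, $\beta_0=1/2$, $\beta_1=d$ and $\zeta=\Lambda^{-q}$.*

*(b) Let any algorithm start from $x_1\sim\pi_{\beta_0}$. The probability that it reaches cost at most $\bar f_{\beta_1}+1$ within $N$ queries, without having climbed by $c_q\sqrt{\kappa d\log\Lambda}$, is at most $N\Lambda^{-c_q\kappa}$.*

The minimum will be hidden behind two random directions. The first is revealed only at a low cost. The second is revealed only at a higher cost, and only once the first is known. Thermal fluctuations let annealing visit these two levels in the required order.

In this section $C$ and $c$ are absolute constants.

### 4.2.1 Construction

With $C_1$ large and $c_1$ small absolute constants, put
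$$n=d/2,\qquad\kappa'=\kappa/C_1,\qquad B=4q\log\Lambda,\qquad k=c_1\kappa'(\log\Lambda)/q .$$
Then $k\le\kappa'B$. By the choice of $\kappa_q$ and $c_q$, we can make $B/k$ and $\kappa'B/n$ as small as we wish. In particular, $k$ is large and $k/n$ is small.

*A background with large specific heat.* Choose a continuous $\lambda:(0,\infty)\to[1/\kappa',2]$ that equals $1/\kappa'$ on $[1/2,2]$ and equals $2$ outside $[1/4,4]$. Define
$$\varphi(s)=\exp\int_1^s\lambda(u)\frac{du}u,\qquad r\,\Omega'(r)=n\,\varphi(r/\sqrt n),\qquad\Omega(0)=0 .$$
Then $s^2/16\le\varphi(s)\le16s^2$. For $x=(y,z)\in\mathbb R^n\times\mathbb R^n$, let
$$g(x)=|y|^2/2+\Omega(|z|).$$
This function is $C^2$, its Hessian has norm at most $16$, and $g\ge|x|^2/32$.

*A barrier that can be lowered.* Let $D(u)=kD_0(u/\sqrt k)$, where $D_0$ is a fixed smooth double well. We take $D_0$ symmetric about $2$, increasing on $[0,2]$, and equal to $p^2/2$ for $p\le1$. The wells of $D$ are at $0$ and $4\sqrt k$.

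Put $Y=8\log k$. Choose a smooth $\sigma$ with $\sigma(t)=t$ for $t\le Y$, constant for $t\ge2Y$, and with $0\le\sigma'\le1$ and $|\sigma''|\le C/Y$. Let $D^\circ=\sigma\circ D$ on $[0,4\sqrt k]$, and $D^\circ=D$ elsewhere. The barrier of $D^\circ$ is at most $2Y$. Its second derivative is bounded, because $(D')^2=2D\le4Y$ wherever $\sigma''(D)\ne0$.

*Two gates.* Let $(v_1,v_2)$ be a uniformly random orthonormal pair in $\mathbb R^n$. Write $u_i=\langle v_i,y\rangle$, and let $y_\perp$ be the part of $y$ orthogonal to both. Put
$$p_0=\frac{|y|-\sqrt n}{\sqrt k},\qquad p_1=\frac{u_1}{\sqrt k},\qquad p_2=\frac{u_2}{\sqrt k},\qquad p_3=\frac{|z|-\sqrt n}{\sqrt k}.$$
Fix smooth functions $\chi,\iota$ with values in $[0,1]$. The function $\chi$ equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. The function $\iota$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[3,\infty)$. Define
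$$\Gamma_-=\chi(p_0)\chi(2p_3+22),\qquad\Gamma_+=\chi(p_0)\chi(2p_3-22),$$
$$P=\iota(p_3-12)\big(\iota(p_1)+\iota(p_2)\big)+\iota(-p_3-12)\big(2-\iota(p_1)-\iota(p_2)\big),$$
$$W=D(u_1)+D(u_2)-\Gamma_-\,(D-D^\circ)(u_1)-\Gamma_+\,\iota(p_1)\,(D-D^\circ)(u_2)+kP .$$
The cost is
$$f=|y_\perp|^2/2+\Omega(|z|)+W=g+W-|u|^2/2 .$$

Call the four points of $\{0,4\sqrt k\}^2$ *corners*. When $|p_0|\le1$, the lower gate at $p_3=-11$ lets $u_1$ change wells. The upper gate at $p_3=11$ lets $u_2$ change wells, provided $u_1$ is in its second well.

The penalty $P$ vanishes for $|p_3|\le13$. For $p_3\ge15$ it spares only the corner $(0,0)$. For $p_3\le-15$ it spares only $u^*=(4\sqrt k,4\sqrt k)$.

### 4.2.2 Verification of the conditions

**Lemma 4.3.** *The cost $f$ has bounded Hessian and satisfies (CO) and (SH). Its minimum is $0$, attained at $x^*=(4\sqrt k(v_1+v_2),0)$, and $f(x)\ge c|x-x^*|^2$.*

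*Proof.* As functions of $x$, the cutoffs have first derivatives $O(k^{-1/2})$ and second derivatives $O(1/k)$. They are constant near the singularities of $|y|$ and $|z|$. The function $D-D^\circ$ and its first two derivatives are $O(k)$, $O(\sqrt k)$ and $O(1)$. So the Hessian of $f$ is bounded.

Everywhere $W\ge D^\circ(u_1)+D^\circ(u_2)\ge\frac12\operatorname{dist}(u,[0,4\sqrt k]^2)^2$. If $p_3\le-15$, then $W\ge c|u-u^*|^2$. Otherwise $\Omega(|z|)\ge n/128\ge k$. These bounds give quadratic growth, and Lemma 2.2 gives (CO).

For fixed $(y_\perp,z)$ and $\beta\ge1/8$, we claim that
$$c/\beta\le\int_{\mathbb R^2}e^{-\beta W}du\le C/\beta.\tag{4.1}$$
The upper bound follows from
$$\int e^{-\beta D^\circ}\le2\sqrt{2\pi/\beta}+4\sqrt k\,e^{-\beta Y}\le C/\sqrt\beta .$$
For the lower bound, integrate over the square of half-side $\sqrt k$ around $(0,0)$ if $p_3\ge0$, and around $u^*$ otherwise. There $W$ is at most half the squared distance to that corner.

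Under the Gibbs distribution of $g$, the variable $t=\log(|z|/\sqrt n)$ has density proportional to $e^{-U_2}$, where
$$U_2'=n(\beta\varphi(e^t)-1),\qquad U_2''=n\beta\varphi(e^t)\lambda(e^t).\tag{4.2}$$
Since $\mathbb EU_2'=0$, we have $\mathbb E\varphi=1/\beta$. The Brascamp–Lieb inequality $\operatorname{Var}F\le\mathbb E[(F')^2/U_2'']$ [19] then gives $\operatorname{Var}\Omega\le\kappa'n/\beta^2$. So $g$ has specific heat at most $\kappa'$ at every temperature.

By (4.1), the partition functions of $f$ and $g$ agree up to a constant factor for $\beta\ge1/8$. Let $\bar g_\beta$ be the mean of $g$ under its own Gibbs distribution. For $\beta\ge1/4$ and $|\alpha|\le\beta/2$, it follows that
$$\mathbb E_\beta\, e^{\alpha(f-\bar g_\beta)}\le C\exp(2\kappa'd\alpha^2/\beta^2).$$
Taking $\alpha=\pm\beta/\sqrt{\kappa'd}$ gives $\beta^2\operatorname{Var}_\beta f\le C\kappa'd$. This is (SH) once $C_1$ is large. □

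**Lemma 4.4.** *The cost $f$ satisfies (WP) on $[1/2,d]$, with constants $\Lambda$ and $\zeta=\Lambda^{-q}$.*

*Proof.* Let $t_1=\log|y_\perp|$, $t_2=\log(|z|/\sqrt n)$ and $\xi=(u_1,u_2,t_1,t_2)$. The density of $\xi$ is proportional to $e^{-U}$, where
$$U=\beta W+U_1(t_1)+U_2(t_2).$$
Here $U_1(t)=\beta e^{2t}/2-(n-2)t$ up to a constant, and $U_2$ is as in (4.2). Both are convex, and we normalize each to have minimum $0$.

Let $\mathcal T=\{\beta W\le B,\ U_1\le B,\ U_2\le B\}$. By convexity, the distribution proportional to $e^{-U_i}$ gives $\{U_i>B\}$ probability at most $e^{-B}$. By (4.1), the law of $(t_1,t_2)$ is within a constant factor of the product of these distributions, and $\mathbb E_\beta e^{\beta W/2}\le C$. Hence
$$\pi_\beta(\mathcal T^c)\le Ce^{-B/2}\le\Lambda^{-q}.$$
On $\mathcal T$ we have $W\le2B<k/2$, and so $|u_i|\le5\sqrt k$.

**Step 1: the central zone.** Let $\mathcal Z$ be the interval of $t_2$ on which $|p_3|\le15$. It contains $0$ and has length $O(\sqrt{k/n})$. Call $\beta$ *central* if $U_2(t_0)\le B$ for some $t_0\in\mathcal Z$.

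Suppose $\beta$ is central. Then $\beta\le4$, since otherwise $U_2'\ge n$ on $[-\log2,\log2]$, forcing $U_2(t_0)\ge n/2$. So $U_2''\le8n/\kappa'$ on that interval. Taylor's formula over a distance $\sqrt{\kappa'B/n}$, together with $U_2\ge0$, gives $|U_2'(t_0)|\le5\sqrt{Bn/\kappa'}$.

Since $k\le\kappa'B$, we get $|U_2'|\le C\sqrt{Bn/\kappa'}$ throughout $\mathcal Z$. For small $c_1$, therefore,
$$\operatorname{osc}_{\mathcal Z}U_2\le C\sqrt{Bk/\kappa'}\le\tfrac12\log\Lambda.\tag{4.3}$$

Evaluating $U_2'(0)$ gives $|\beta-1|\le C\sqrt{B/n}$. Also, $U_1\le B$ implies $|\sqrt\beta\,|y_\perp|-\sqrt{n-2}|\le\sqrt{2B}$. Thus, whenever $U_1\le B$ and $|u_i|\le5\sqrt k$,
$$\big||y|-\sqrt n\big|\le C\sqrt B+Ck/\sqrt n\le\sqrt k .$$
So $\chi(p_0)=1$ at all such points.

**Step 2: paths with small barriers.** Let $t_i^*$ minimize $U_i$. Let $u^\sharp=(0,0)$ if $t_2^*\ge0$, and $u^\sharp=u^*$ otherwise. We join each $\xi\in\mathcal T$ to $\xi^\sharp=(u^\sharp,t_1^*,t_2^*)$.

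First move $t_1$ to $t_1^*$. This leaves $W$ unchanged: if $\beta$ is central then $\chi(p_0)=1$, and otherwise the gates vanish.

Next move $u_2$, and then $u_1$, to the nearest well. This does not increase $W$. Indeed, for $|p_3|\le13$ the penalty vanishes, and each coordinate sees a convex combination of $D$ and $D^\circ$. For $|p_3|>13$, the bound $W<k/2$ puts each $u_i$ within $\sqrt k$ of a well, where $\iota$ is constant.

If $t_2\notin\mathcal Z$, we are now at the corner spared by the penalty. Move $t_2$ toward $t_2^*$ until it arrives there or enters $\mathcal Z$. If it arrives without entering $\mathcal Z$, we have reached $\xi^\sharp$.

In every other case, $t_2$ is now in $\mathcal Z$ and $\beta$ is central. Move $t_2$ to $0$, which lowers $W$ to $0$. Use the gates to reach the corner $u^\sharp$, keeping $W\le2Y$. Finally, move $t_2$ to $t_2^*$.

By (4.3), along the whole path $U$ exceeds its initial value by at most
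$$\tfrac12\log\Lambda+8Y\le\tfrac12\log\Lambda+64\log d.\tag{4.4}$$

**Step 3: from paths to the inequality.** We use the path method of Holley, Kusuoka and Stroock [20]. Along all the paths $U_1,U_2\le n$, so $|y_\perp|$ and $|z|$ lie in $[c,C\sqrt d]$. The paths thus stay in a box in $\mathbb R^4$ whose diameter is at most $d^C$ and on which $|\nabla U|\le d^C$. Divide it into at most $d^C$ equal cubes, on each of which $U$ varies by at most $1$.

Given $h$ with values in $[0,1]$, put $\bar h(\xi)=\mathbb E_\beta[h\mid\xi]$. Let $h^\sharp$ be its Lebesgue average on the cube containing $\xi^\sharp$. Each cube meeting $\mathcal T$ is joined to that cube by a chain of distinct adjacent cubes. By (4.4), the density along the chain is at least $d^{-C}\Lambda^{-1/2}$ times the density on its first cube.

Apply the Euclidean Poincaré inequality to consecutive pairs of cubes. Then use Cauchy–Schwarz along each chain, and sum over the first cubes. On the box, $|\nabla_\xi\bar h|^2\le Cd\,\mathbb E_\beta[|\nabla h|^2\mid\xi]$. We obtain
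$$\mathbb E_\beta\big[\mathbf 1_{\mathcal T}(\bar h-h^\sharp)^2\big]\le d^C\Lambda^{1/2}\,\mathbb E_\beta|\nabla h|^2 .$$

Given $\xi\in\mathcal T$, the point $x$ is uniform on a product of two spheres of radius $O(\sqrt d)$. Their Poincaré inequality gives $\mathbb E_\beta[\mathbf 1_{\mathcal T}(h-\bar h)^2]\le C\,\mathbb E_\beta|\nabla h|^2$. Therefore
$$\operatorname{Var}_\beta h\le d^C\Lambda^{1/2}\,\mathbb E_\beta|\nabla h|^2+\Lambda^{-q}.$$
Since $\beta\le d$ and $\Lambda\ge d^{C_0}$, this proves (WP) for large $C_0$. □

### 4.2.3 Finite-time behavior of an arbitrary algorithm

*Proof of Theorem 4.2.* Lemmas 4.3 and 4.4 prove (a). For (b) we use the standard method of successively hidden random directions, as in [21].

*The start reveals almost nothing.* We have $f=g$ on the set $\{p_3>15,\ p_1<1,\ p_2<1\}$. At $\beta=1/2$, (4.2) gives $U_2\ge n/8$ on $\{p_3\le15\}$. For $p_3>15$, the inequality $p_i\ge1$ forces both $W\ge k/2$ and $u_i^2/2\ge k/2$.

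So, by (4.1), the set has probability at least $1-Ce^{-ck}$ under the Gibbs distributions of both $f$ and $g$. At this cost in total variation, we may draw $x_1$ from the latter, independently of $(v_1,v_2)$. Except with probability $e^{-d}$, we then have $|x_1|\le C\sqrt d$.

Fix such an $x_1$, and fix the algorithm's randomness. Then $f(x_1)\le Cd$. By quadratic growth, until the algorithm climbs by $\sqrt{kd}$, its queries lie in a fixed ball $\mathcal B$ of radius $C\sqrt d$.

*The upper gate is much higher than the lower one.* Let $\mathcal G_\pm$ be the supports of $\Gamma_\pm$. These sets do not depend on $(v_1,v_2)$. Put $g_0=n/2+\Omega(\sqrt n)$. On either set,
$$g=g_0+\sqrt{nk}\,(p_0+p_3)+O(k),\qquad -6\sqrt{nk}-Ck\le f-g\le Ck.$$
The lower bound uses $D(u)-u^2/2\ge-4\sqrt k\,|u|-Ck$ and $|u_1|+|u_2|\le\sqrt2\,|y|$.

Hence $f\le g_0-7\sqrt{nk}$ on $\mathcal G_-$, and $f\ge g_0+\sqrt{nk}$ on $\mathcal G_+$. Querying $\mathcal G_+$ after $\mathcal G_-$ is therefore a climb by more than $\sqrt{kd}$.

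*The second direction stays hidden.* Write $f=g+\Psi(u_1,u_2,|y|,|z|)$, and define
$$f_1=g+\Psi(u_1,0,|y|,|z|),\qquad f_0=g+\Psi(0,0,|y|,|z|).$$
The function $f_0$ is deterministic, and $f_1$ depends only on $v_1$. The construction has two properties:

- $f_1=f_0$ near any point outside $\mathcal G_-$ with $p_1<1$.
- $f=f_1$ near any point with $p_2<1$, provided it has $p_1<1$ or lies outside $\mathcal G_+$.

Run the algorithm for $N$ queries on each of $f_0$ and $f_1$. Let $\mathcal E$ be the event that all queries in $\mathcal B$ have $p_1<1$ in the first run, and $p_2<1$ in the second. The first run is deterministic. The second is determined by $v_1$, and given $v_1$ the vector $v_2$ is uniform on the unit sphere of $v_1^\perp$. The spherical cap bound gives $\mathbb P(\mathcal E^c)\le2Ne^{-ck}$.

On $\mathcal E$, the run on $f$ agrees with the run on $f_1$ until it climbs by $\sqrt{kd}$. To see this by induction, consider a common query made before any such climb. It lies in $\mathcal B$, so it has $p_2<1$. If an earlier query lay in $\mathcal G_-$, the present one is outside $\mathcal G_+$. If none did, the first property shows inductively that the runs on $f_1$ and $f_0$ have agreed so far, and hence $p_1<1$. In both cases, the second property shows that $f$ and $f_1$ return the same answer.

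So on $\mathcal E$, all queries before a climb have $p_2<1$. They are at distance at least $3\sqrt k$ from $x^*$, and have cost at least $ck$. By Lemma 2.2, $\bar f_{\beta_1}+1\le C<ck$.

The probability in (b) is thus at most $(2N+C)e^{-ck}$. Substituting the value of $k$ proves the theorem. □

## 4.3 The Price of Descent

A *local descent method* keeps a current point, queries only within distance $1$ of it, and moves only to queried points of no greater cost. It is otherwise arbitrary.

**Corollary 4.5.** *There are absolute constants $q,C,c$ with the following property. Let $d$ be even, $\Lambda\ge d^{C}$ and $C\le\kappa\le cd/\log\Lambda$. Consider all costs satisfying Definition 2.1 with the parameters of Theorem 4.2(a). Let $N^*$ be the least number of queries with which some local descent method, started from $\pi_{\beta_0}$, reaches $\{f\le\bar f_{\beta_1}\}$ with probability at least $1/2$ on every such cost. Then*
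$$\Lambda^{c\kappa}\le N^*\le\Lambda^{C\kappa}.$$
*On the same class, annealing ends within total variation $o(1)$ of $\pi_{\beta_1}$ in time at most $\Lambda^2$.*

*Proof.* Take $q=\max(4,2C_*)$, where $C_*$ corresponds to $K=K_0$. With $\varepsilon=1/4$ and $\gamma=c_*/\sqrt{dL_0}$, we have $M\le\Lambda^2$. Theorem 3.7, Lemma 3.1(c) and Markov's inequality give the upper bound.

On the costs of Theorem 4.2, $f(x_1)\le Cd$ with probability $1-o(1)$, and $|\nabla f|^2\le2L_0f$. A local descent method then never climbs by more than $C\sqrt d$. For large $\kappa$, this is below the threshold in Theorem 4.2(b), which gives the lower bound.

The last assertion follows from Proposition 2.3. □

Taking $\Lambda=d^C$ and $\kappa$ of order $d/\log d$ gives the separation between polynomial time and $e^{\Omega(d)}$ stated in Chapter 1.

# Chapter 5. Conclusions and Future Studies

## 5.1 Summary of Results

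For smooth, confined, high-dimensional costs on which annealing mixes, the question raised in [2] has a quantitative answer. When the specific heat is bounded, a sufficiently patient greedy search reaches annealing's final mean cost with polynomial overhead. As the specific heat grows, the worst-case exponent of the best local descent method grows in proportion. Allowing uphill moves, as [2] proposed, then gives a superpolynomial gain that no choice of local descent directions can recover.

## 5.2 Limitations and Further Study

Our search chooses its polar angle by a line search. We have not proved the upper bound for GO-POLARS with a fixed angle distribution. Both the search and the annealing benchmark start from the Gibbs distribution at the highest temperature.

The constants in the exponents are far apart, and the upper bound is too large to guide practice. Its dependence on the confinement constant $K$ has not been optimized.

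The lower bound is a worst-case statement, and large specific heat need not make a particular cost hard. The bound covers independent restarts. It does not cover restarts that share information, since returning to a high starting point counts as a climb. It would be useful to know the price of descent for such methods, and for costs on which annealing succeeds without reaching equilibrium.
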